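# How Upstream Adapters Undo Generic Perturbations in Low-Rank Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Landscape guarantees for low-rank adaptation (LoRA) often rely on a small generic perturbation of the weight decay. For a block that the loss observes through $d$ linear measurements, the perturbation makes a rank $r$ of order $\sqrt d$ sufficient. A recent extension to jointly adapted layers requires $r(r+1)/2>d+\beta$, where $\beta$ is the total bottleneck dimension of the upstream adapters. We determine when this upstream term is needed. For first-order stationary points, the threshold cannot be lowered at all. For exact second-order points, $\beta$ can be removed. At polynomial accuracy it returns, because upstream adapters can store the digits of the perturbation and cancel it. For every $r<d$ and sufficiently large $\beta$, we construct a network in which every small perturbation leaves a suboptimal trap that holds gradient flow for a time exponential in $\beta/r^2$. A matching upper bound shows that, for $2\sqrt d\le r<d$, models of size $M$ require stationarity accuracy $M^{-\Theta(1+\beta/r^2)}$. Consequently, the rank needed at polynomial accuracy is $\Theta(\min\{d,\sqrt{d+\beta}\})$, and it is exactly $d$ in sufficiently deep models.

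## 1 Introduction

LoRA (Hu et al., 2022) fine-tunes a frozen matrix $W_0$ by training two thin factors:
$$W=W_0+T,\qquad T=UV^\top,\qquad U\in\mathbb R^{m\times r},\ V\in\mathbb R^{n\times r}.$$
Write $\tau(r)=r(r+1)/2$. Suppose that a convex loss observes $T$ through $d$ fixed linear measurements and that $\tau(r)>d$. After a generic perturbation of the weight decay, every second-order stationary point is then optimal (Jang et al., 2024).

When several layers are adapted, the measurements of a downstream block move with the upstream updates. Nguyen-Chi et al. (2026) account for this motion by an *upstream dimension budget* $\beta$. Their Theorem C.9 makes first-order stationary points generically rank-deficient when every block satisfies $\tau(r)>d+\beta$. The budget grows with depth, which raises the question:

> *Does a block need a larger rank because other layers are trained with it, and if so, how much larger?*

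**Contributions.** The answer depends on the notion of stationarity (Table 1). Upstream variables can cancel a perturbation continuously, but this creates a saddle. They can also cancel it digit by digit, with each digit held in a stable well. This leaves only exponentially small slope and negative curvature.

*Table 1: Rank conditions for the last adapted block.*

| Points controlled | Earlier work, $\beta=0$ | Nguyen-Chi et al. (2026) | This work |
|---|---|---|---|
| First-order | $\tau(r)>d$ | $\tau(r)>d+\beta$ suffices | $\tau(r)>d+\beta$ is necessary |
| Exact second-order | $\tau(r)>d$ | $\tau(r)>d+\beta$ suffices | $\tau(r)>d$ suffices |
| Second-order, polynomial accuracy | $r=O(\sqrt d)$ | Not treated | $r=\Theta(\min\{d,\sqrt{d+\beta}\})$ |

- **Sharpness of the upstream budget.** Whenever $\tau(r)\le d+\beta$, a full-rank stationary point can survive all small perturbations; see Theorem 4.1.
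- **Traps far above the square-root threshold.** Our main construction defeats every small perturbation at rank $d-1$, even when the exact second-order points are nearly globally optimal; see Theorem 4.3.
- **A tight tradeoff between rank, depth and accuracy.** We match the lower bound with an exponent that does not depend on the ambient matrix dimensions; see Theorems 4.4 and 4.7.

## 2 Related works

**LoRA landscapes.** The closest work is Nguyen-Chi et al. (2026), whose stagewise model and perturbed objective we use. Their Proposition 4.9 obtains a spurious minimum from a loss that is nonconvex in the adapted block. In our example, the loss is convex in the block that fails. Kim et al. (2025), McRae and Zhang (2026), and Zhang et al. (2026) give guarantees under restricted convexity or isometry. We assume only smoothness and bottleneck structure.

**Generic and smoothed factorization.** The square-root threshold originates with Barvinok (1995) and Pataki (1998). Boumal et al. (2020) prove generic landscape guarantees above it, and Waldspurger and Waters (2020) show that these are nearly sharp. Bhojanapalli et al. (2018) and O'Carroll et al. (2022) construct bad points at much larger ranks for exceptional costs. Smoothed analysis removes such examples at polynomial accuracy (Bhojanapalli et al., 2018; Pumir et al., 2018; Cifuentes and Moitra, 2022). All of these results concern fixed measurements. Our last stage adapts the example of Bhojanapalli et al. (2018). The new ingredient is the upstream mechanism that restores it after every perturbation.

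**Quantitative genericity.** It is a known principle that generic linear perturbations make critical points nondegenerate (e.g., Drusvyatskiy et al., 2016). We need a rate. The net argument of Cifuentes and Moitra (2022), applied to moving measurements, would require at least $\tau(r)>d+\beta$. We use it as a first step, and go below that threshold by covering near-critical values in the manner of Yomdin (1983).

## 3 Problem setup

Throughout, $C$ and $c$ denote positive absolute constants that may change between occurrences. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\sigma_k$ for the $k$-th largest singular value.

**Multiple adapted layers.** Stage $t\in[L]$ has an update $T_t\in\mathbb R^{m_t\times n_t}$, and larger $t$ is further upstream. A *model* consists of $C^3$ maps $\Phi_t$ and $g$, with $\Phi_t$ linear in $T_t$, which define
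$$u_t=\Phi_t(T_t,u_{t+1},\dots,u_L)\in\mathbb R^{d_t},\qquad \mathcal L(T)=g(u_1,\dots,u_L).$$
This is the block-linear dependence of Nguyen-Chi et al. (2026), with one block per stage and with the upstream outputs as the state. We take $d_t\ge1$, study the last block, and put
$$d=d_1,\qquad \beta=d_2+\dots+d_L.$$
Their bottleneck rank at stage $t$ is at most $d_t$, so our lower bounds also hold with their definitions.

**Perturbed factorization.** Let $T_t=U_tV_t^\top$, $N_t=m_t+n_t$, and $R_t=\begin{bmatrix}U_t\\V_t\end{bmatrix}\in\mathbb R^{N_t\times r_t}$, with $r=r_1$. For $\lambda>0$ and $P_t\succeq0$, define
$$F_P(R)=\mathcal L(T)+\frac12\sum_t\langle\lambda I+P_t,R_tR_t^\top\rangle .$$
Its gradient in $R_t$ is $S_tR_t$, where
$$S_t=\mathcal B(\nabla_{T_t}\mathcal L)+\lambda I+P_t,\qquad \mathcal B(G)=\begin{bmatrix}0&G\\G^\top&0\end{bmatrix}.$$

**Standing assumptions.** Let $y_t\in\mathbb R^{d_t}$ be the backpropagated derivative of the loss with respect to $u_t$. By the chain rule, $\nabla_{T_t}\mathcal L=\Phi_t(\cdot,u_{>t})^*y_t$. Hence $\nabla\mathcal L=\Gamma\circ\theta$ for a $C^1$ map $\Gamma$, where $\theta(T)=(u,y)\in\mathbb R^{2(d+\beta)}$. Our quantitative statements use a radius $\rho$ and a size parameter $M\ge2$.

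**Assumption 1 (Regular model).** The numbers $L,N_t,r_t,d_t,\rho,\lambda,1/\lambda$ are at most $M$. On the ball $\|T\|\le\rho+1$, the map $\theta$ and the first three derivatives of $\mathcal L$ have norm at most $M$, and $\Gamma$ is $M$-Lipschitz on the values of $\theta$.

**Assumption 2 (Random perturbation).** We have $0\preceq P_t\preceq MI$. The entries on and above the diagonals of all the $P_t$ are independent, with densities at most $M$.

For example, take $P_t=\eta(N_tI+W_t)/(2N_t)$, where $W_t$ is symmetric with independent uniform entries in $[-1,1]$. Then $0\preceq P_t\preceq\eta I$, and the densities are $N_t/\eta$.

**Definition 3.1 (Stationary and certified points).** A point $R$ is *$\varepsilon$-stationary* if
$$\|R\|^2\le\rho,\qquad\|\nabla F_P(R)\|\le\varepsilon,\qquad\nabla^2F_P(R)\succeq-\varepsilon I.$$
It is *certified* if $S_1\succeq-I/M$.

The certificate says that the rank constraint on the last block is harmless. Suppose that $\mathcal L$ is convex in $T_1$, and let $R$ be certified and $\varepsilon$-stationary. Replacing $R_1$ by a factor $R_1'$ of any width lowers $F_P$ by at most
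$$\tfrac12\langle S_1,R_1R_1^\top-R_1'R_1'^\top\rangle\le\tfrac12\big(\varepsilon\|R_1\|+\|R_1'\|^2/M\big).\tag{3.1}$$

## 4 Main results

### 4.1 The first-order threshold is sharp

**Theorem 4.1 (Necessity of the upstream budget).** Let $r,d\ge1$ and $\tau(r)\le d+\beta$. There is a polynomial model with budgets at most $d$ and $\beta$, and with arbitrary upstream ranks, such that for every sufficiently small $P$ the objective $F_P$ has a first-order stationary point with $\operatorname{rank}R_1=r$.

**Proof idea.** An $r$-dimensional kernel imposes $\tau(r)$ equations on $S_1$. The $d$ residuals solve $d$ of them, and each upstream scalar solves one more.

**Remark 4.2 (Unreduced feature maps).** Suppose that $\Phi_1(T)=TH$. The gradient then has rank at most $k=\min\{m_1,\operatorname{rank}H\}$, so $S_1$ has at most $k$ nonpositive eigenvalues. Every stationary point therefore has $\operatorname{rank}R_1\le k$, for every $P\succeq0$. Since $\tau(k)\le m_1\operatorname{rank}H$, Corollary 4.8 of Nguyen-Chi et al. (2026) holds without its upstream term. The budget matters when a readout observes only some linear functionals of $TH$, as in our examples.

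### 4.2 Traps that survive every perturbation

The points in Theorem 4.1 are strict saddles when $\tau(r)>d$, so a local method can leave them. Our main result gives points that are much harder to leave.

**Theorem 4.3 (Upstream cancellation).** Let $r\ge1$, $q=\lfloor\beta/(r+1)^2\rfloor\ge1$, and $0<\eta\le1/20$, and let $b\ge C\beta$ be an integer. There is a real-analytic model with $d=r+1$, upstream budget $\beta$, and a squared loss that is convex in $T_1$. It satisfies Assumption 1 with $\lambda=1$, $\rho=4r$, $M=b^C$, and any upstream ranks at most $b$. For **every** $P$ with $0\preceq P_t\preceq\eta I$, there is a point $R^\star$ with the following properties.

1. The point $R^\star$ is $b^{C-q}$-stationary.
2. We have $\sigma_r(R_1^\star)\ge1$ and $\lambda_{\min}(S_1)\le-1/2$. Replacing $R_1^\star$ by a suitable rank-one factor lowers $F_P$ by at least $r/4$.
3. If $q\ge C$, gradient flow started within $b^{-C}$ of $R^\star$ stays at least $r/5$ above $\min F_P$ until time $b^{q-C}$.

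Moreover, if $r\ge3$, then for almost every such $P$ all exact second-order stationary points have value at most $\min F_P+C(\eta r^2+\beta/b)$.

**Proof idea.** The last stage has a flat, suboptimal local minimum. A perturbation destroys it, but changing a single $(r+1)\times(r+1)$ measurement matrix restores it. Each upstream adapter supplies the query of a frozen softmax head, which rounds it to one of $b$ values. These values are the base-$b$ digits of that measurement matrix.

**Interpretation.** For small $\eta$ and large $b$, the exact landscape is benign up to an arbitrarily small error. The failure is therefore one of precision. It also occurs for every distribution of $P$ in the stated range.

### 4.3 Matching upper bounds

**Theorem 4.4 (Rank deficiency below the upstream budget).** Let Assumptions 1 and 2 hold, let $k\le r$, and suppose that $\chi=\tau(k)-d\ge1$. If
$$\varepsilon\le M^{-C(1+(d+\beta)/\chi)},$$
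then with probability at least $1-1/M$ every $\varepsilon$-stationary point satisfies $\sigma_k(R_1)\le1/M$.

**Proof idea.** At rank $k$, at least $\chi$ directions change $R_1R_1^\top$ within its range without changing any output. Second-order stationarity puts them close to the kernel of the entire Hessian. Thus $P$ is close to a degenerate value of the map that sends a point to the perturbation making it stationary. Only $O(d+\beta)$ directions of this map are poorly conditioned.

**Corollary 4.5 (Exact second-order points).** For every model and almost every $P\succeq0$, each second-order stationary point satisfies $\tau(\operatorname{rank}R_1)\le d$. If $\tau(r)>d$, it also satisfies $S_1\succeq0$.

Once the rank reaches $d$, randomness is unnecessary.

**Proposition 4.6 (Rank $d$ suffices at every depth).** Let Assumption 1 hold and let $r\ge d$. For every $P$ with $0\preceq P_t\preceq MI$, every $M^{-C}$-stationary point is certified.

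### 4.4 The rank needed at polynomial accuracy

Let $\kappa(r,d,\beta)$ be the infimum of all $\kappa\ge1$ for which the following holds for all large $M$. For every model with last rank $r$ and budgets at most $d$ and $\beta$, under Assumptions 1 and 2, all $M^{-\kappa}$-stationary points are certified with probability at least $1/2$.

**Theorem 4.7 (Rank, depth and accuracy).** With absolute implied constants,
$$\kappa(r,d,\beta)=\begin{cases}\infty,&\tau(r+1)\le d,\\ \Theta(1+\beta/r^2),&2\sqrt d\le r<d,\\ \Theta(1),&r\ge d.\end{cases}$$
For each fixed $K\ge C$, the least rank with $\kappa\le K$ is $\Theta_K(\min\{d,\sqrt{d+\beta}\})$. It equals $d$ when $\beta\ge CKd^2$.

## 5 Conclusion

The upstream budget is exactly necessary for first-order rank deficiency and unnecessary for exact second-order points. At polynomial accuracy, it moves the required rank from order $\sqrt d$ to $d$. In sufficiently deep models, perturbing the weight decay therefore gives no worst-case saving in rank.

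**Limitations.** Our networks are constructed rather than pretrained. The location of the trap depends on $P$, and we do not show that the standard LoRA initialization reaches it. Our upper bounds use three derivatives and certify one block; they do not give global optimality of a general nonconvex network. Finally, the accuracy exponents need not match between the Barvinok–Pataki threshold and $2\sqrt d$.

## A Proofs for Main results

Products of tuples are taken blockwise. Put $Z=RR^\top$, let $\bar Z$ be the tuple of its upper-right blocks, and set $f(Z)=2\mathcal L(\bar Z)+\lambda\sum_t\operatorname{tr}Z_t$. Then $S=\nabla f(Z)+P$. With $\dot Z=\dot RR^\top+R\dot R^\top$,
$$\nabla^2F_P(R)[\dot R,\dot R']=\langle S\dot R,\dot R'\rangle+\tfrac12\nabla^2f(Z)[\dot Z,\dot Z'].\tag{A.1}$$

### A.1 Proofs for Section 4.1

**Proof of Theorem 4.1.** By decreasing the budgets, we may assume that $d+\beta=\tau(r)$ and $d\ge1$. Let $E_1=I/\sqrt r,E_2,\dots,E_{\tau(r)}$ be an orthonormal basis of the symmetric $r\times r$ matrices. Take $\lambda=1$, a last block $T\in\mathbb R^{r\times r}$, scalar upstream blocks $x_1,\dots,x_\beta$, and
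$$\mathcal L=\frac12\Big(\Big\langle I+\sum_{l=1}^\beta(x_l-1)E_{d+l},T\Big\rangle-r-1\Big)^2+\frac12\sum_{i=2}^d\langle E_i,T\rangle^2+\frac12\sum_{l=1}^\beta(x_l-2)^2.$$
It suffices to treat upstream rank one, because appending zero columns preserves stationarity.

Write $U=X+Y$ and $V=X-Y$. The symmetric part of $T$ is $XX^\top-YY^\top$, and the weight decay is $\|X\|^2+\|Y\|^2$. Every $F_P$ is invariant under right multiplication of $R_1$ by an orthogonal matrix. By the polar decomposition, near $X=I$ it suffices to find a critical point on the slice $X=(I+\Delta)^{1/2}$, with $\Delta$ symmetric. The same coordinates on the scalar blocks give $x_l=1+\delta_l-Y_l^2$.

Put $\Delta_i=\langle E_i,\Delta\rangle$. The expansion of $F_0$ at the origin of these coordinates has no linear term. Its quadratic term is
$$\frac r2\Delta_1^2+\frac12\sum_{i=2}^d\Delta_i^2+\sum_{l=1}^\beta\Big(\frac12\delta_l^2-\delta_l\Delta_{d+l}+2Y_l^2\Big)+2\|Y\|^2.$$
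This form is nondegenerate. The implicit function theorem gives a nearby critical point for every small $P$. There $X$ is invertible, so $\operatorname{rank}R_1=r$. ∎

### A.2 Proofs for Section 4.2

**Proof of Theorem 4.3.**

*Step 1: the model.* Consider the softmax head with scalar query $\xi$ and output
$$s(\xi)=\frac{\sum_{k=1}^bk\exp(b^2(k\xi-k^2/2))}{\sum_{k=1}^b\exp(b^2(k\xi-k^2/2))}\in[1,b].$$
Its $i$-th derivative is $b^{2i}$ times the $(i+1)$-st cumulant of the key index. Hence its first three derivatives are bounded by $b^C$.

Let $\mathcal I_k=[k-\frac14,k+\frac14]$, extended to $-\infty$ for $k=1$ and to $+\infty$ for $k=b$. On $\mathcal I_k$, every other key has weight at most $\exp(-b^2/4)$. Since $q\le b$ and $b$ is large,
$$|s-k|,\ |s'|,\ |s''|\le b^C\exp(-b^2/4)\le b^{-q-10}\quad\text{on }\mathcal I_k.\tag{A.2}$$

Put $n=r+1$ and $\Omega_0=\operatorname{diag}(I_r,2)$. The upstream blocks are scalars $x_1,\dots,x_\beta$, each equal to its own output, and we write $\xi_j=b^3x_j$. Assign distinct indices $j(i,i',l)$ to the triples in $[n]^2\times[q]$, and define
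$$\Omega(x)_{ii'}=(\Omega_0)_{ii'}-8\eta+16\eta\sum_{l=1}^qb^{-l}\big(s(\xi_{j(i,i',l)})-1\big).$$
Every entry of $\Omega(x)-\Omega_0$ lies in $[-8\eta,8\eta]$. For the last block $T\in\mathbb R^{n\times n}$, set
$$\mathcal L=\frac12\big(\langle\Omega(x),T\rangle-n\big)^2+\frac12\sum_{i=1}^r(T_{in}+T_{ni})^2+\frac1{2b^3}\sum_{j=1}^\beta\big(\xi_j-s(\xi_j)-1\big)^2.$$
This loss is convex in $T$ and uses $r+1$ measurements of it. The derivative bounds on $s$ give Assumption 1 with $M=b^C$. We call the first two terms, together with the perturbed weight decay of $R_1$, the *last-block cost*.

*Step 2: the matrix that cancels $P_1$.* Write
$$P_1=\begin{bmatrix}P_U&P_\times\\P_\times^\top&P_V\end{bmatrix},\qquad I+P_U=\begin{bmatrix}E_U&w_U\\w_U^\top&*\end{bmatrix}=K_U^\top K_U,\qquad K_U=\begin{bmatrix}E_U^{1/2}&E_U^{-1/2}w_U\\0&k_U\end{bmatrix}.$$
Here $E_U$ is $r\times r$, and $k_U>0$ with $k_U^2\in[1,1+\eta]$ a Schur complement. We have $\|K_U-I\|_2\le3\eta/2$. Define $K_V$ in the same way, and put
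$$\Omega^\star=K_U^\top\Omega_0K_V+P_\times.$$
Then $\|\Omega^\star-\Omega_0\|_2\le8\eta$. By base-$b$ expansion, there are digits $k_j\in[b]$ such that substituting $k_j$ for $s(\xi_j)$ puts each entry of $\Omega$ within $b^{-q}$ of $\Omega^\star$. Unused blocks receive the digit $1$.

Let $F^\flat$ be obtained from $F_P$ by replacing $\Omega(x)$ with $\Omega^\star$, and $s(\xi_j)$ with $k_j$ in the last sum. The blocks of $F^\flat$ are decoupled. We next find a local minimum of each.

*Step 3: the last block.* Let $U_0,V_0$ be the first $r$ rows of $U,V$. Write
$$K_UU=\begin{bmatrix}\tilde U\\a^\top\end{bmatrix},\qquad K_VV=\begin{bmatrix}\tilde V\\a'^\top\end{bmatrix},\qquad u=\langle\Omega^\star,T\rangle.$$
The perturbed weight decay equals $\frac12\|K_UU\|^2+\frac12\|K_VV\|^2+\langle P_\times,T\rangle$, while
$$u=\langle\tilde U,\tilde V\rangle+2a^\top a'+\langle P_\times,T\rangle.$$
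Using $\frac12(u-n)^2=\frac12(u-r)^2-u+r+\frac12$, we find that the last-block cost of $F^\flat$ is
$$r+\tfrac12+\tfrac12(u-r)^2+\tfrac12\|\tilde U-\tilde V\|^2+\mathcal Q,\tag{A.3}$$
where
$$\mathcal Q=\tfrac34\|a-a'\|^2-\tfrac14\|a+a'\|^2+\tfrac12\big\|U_0a'/k_V+V_0a/k_U\big\|^2.$$

Suppose that $U_0/k_V$ and $V_0/k_U$ are within $1/4$ of $I$ in spectral norm. The vector in the last term is then $a+a'+z$, with $\|z\|^2\le(\|a+a'\|^2+\|a-a'\|^2)/16$. Since $\|v+z\|^2\ge\frac34\|v\|^2-3\|z\|^2$,
$$\mathcal Q\ge\tfrac1{32}\|a+a'\|^2+\tfrac{21}{32}\|a-a'\|^2\ge\tfrac1{16}(\|a\|^2+\|a'\|^2).\tag{A.4}$$

Choose
$$U^\star=\alpha\begin{bmatrix}E_U^{-1/2}\\0\end{bmatrix},\qquad V^\star=\alpha\begin{bmatrix}E_V^{-1/2}\\0\end{bmatrix}.$$
Then $\tilde U=\tilde V=\alpha I$, $a=a'=0$, and $|u/\alpha^2-r|\le\eta r$. We can therefore pick $\alpha>0$ with $\alpha^2\in[1/(1+\eta),1/(1-\eta)]$ so that $u=r$. The matrices $U_0^\star/k_V$ and $V_0^\star/k_U$ are within $1/8$ of $I$. Thus (A.4) holds within distance $1/8$ of $R_1^\star$, and $R_1^\star$ minimizes (A.3) there, with value $r+\frac12$.

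*Step 4: the upstream blocks.* Let the scalar $x_j$ have row factors $A_j,A_j'$ and perturbation $\begin{bmatrix}p&p_\times\\p_\times&p'\end{bmatrix}$. Put $\mu_j=\sqrt{1+p}$, $\mu_j'=\sqrt{1+p'}$, and $\ell_j=\mu_j\mu_j'+p_\times$. The perturbed weight decay is $\frac12\|\mu_jA_j-\mu_j'A_j'\|^2+\ell_jx_j$. Up to a constant, the contribution of this block to $F^\flat$ is therefore
$$\frac1{2b^3}(\xi_j-\xi_j^\star)^2+\frac12\|\mu_jA_j-\mu_j'A_j'\|^2,\qquad\xi_j^\star=k_j+1-\ell_j.\tag{A.5}$$
We have $|\xi_j^\star-k_j|\le2\eta\le1/10$. In particular $\xi_j^\star>0$, so we can choose factors that make both squares vanish. Their total squared norm is at most $4/b^2$. This defines $R^\star$, and $\|R^\star\|^2\le3r$.

*Step 5: properties 1 and 2.* Within distance $b^{-3}$ of $R^\star$, we have $|\xi_j-\xi_j^\star|\le3/b$, so $\xi_j\in\mathcal I_{k_j}$. By (A.2) and the choice of digits, $F_P-F^\flat$ and its first two derivatives are bounded on this ball by $\varepsilon=b^{C-q}$. Since $R^\star$ minimizes $F^\flat$ on the ball, property 1 follows.

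Next,
$$\sigma_r(R_1^\star)^2=\alpha^2\lambda_{\min}(E_U^{-1}+E_V^{-1})\ge2/(1+\eta)^2>1.$$
Also $|\langle\Omega(x^\star),T^\star\rangle-r|\le4n^2/b\le0.01$ and $\Omega(x)_{nn}\ge1.6$. For $w=(e_n,e_n)/\sqrt2$, this gives
$$w^\top S_1w\le1.05-0.99\cdot1.6<-\tfrac12.$$

For any $x$, take $U=V=\sqrt z\,e_ne_1^\top$ with $z=(r+\frac12)/\Omega(x)_{nn}$. Its last-block cost is at most
$$\frac18+\frac{(1+\eta)(r+\frac12)}{2-8\eta}.\tag{A.6}$$
The last-block cost at $R^\star$ is at least $r+0.49$. This exceeds (A.6) by at least $r/4$, which proves property 2.

*Step 6: property 3.* We use a Łojasiewicz-type length estimate. Define
$$\zeta(R)=\big(u-r,\ \tilde U-\tilde V,\ a,\ a',\ (\xi_j-\xi_j^\star,\ \mu_jA_j-\mu_j'A_j')_j\big).$$
By (A.3)–(A.5), on the ball of Step 5,
$$\mathcal E:=F^\flat-F^\flat(R^\star)=\tfrac12\zeta^\top H(R)\zeta,\qquad H(R)\succeq b^{-3}I.$$
Here $H$, $\zeta$ and their first two derivatives are bounded by $b^C$.

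The linear coordinates of $\zeta$ have a right inverse of norm at most $C$. Rescaling one block of $R^\star$ fixes all of them. It changes only that block's nonlinear coordinate, at rate $2r$ or $2\xi_j^\star$, and both rates are at least $1$. Thus $D\zeta(R^\star)$ has a right inverse of norm at most $b^C$. Since $\nabla F^\flat=D\zeta^\top H\zeta+O(b^C\|\zeta\|^2)$, on a ball $\mathcal U$ of radius $b^{-C}$ about $R^\star$ we obtain
$$\mathcal E\le b^C\|\nabla F^\flat\|^2.$$

Consider the flow $\dot R=-\nabla F_P$ while it remains in $\mathcal U$, and put $\mathcal V=(\mathcal E+\varepsilon^2)^{1/2}$.

- If $\|\nabla F^\flat\|\ge2\varepsilon$, then $\dot{\mathcal E}\le-\frac12\|\nabla F^\flat\|^2$, so $\dot{\mathcal V}\le-b^{-C}\|\dot R\|$.
- Otherwise, $\|\dot R\|\le3\varepsilon$ and $\dot{\mathcal V}\le\varepsilon$.

In both cases $\|\dot R\|\le b^C(2\varepsilon-\dot{\mathcal V})$. The length traveled by time $t$ is therefore at most $b^C(\|R(0)-R^\star\|+\varepsilon+\varepsilon t)$. With a sufficiently large constant in property 3, the flow cannot leave $\mathcal U$ in the stated time. On $\mathcal U$, we have $F_P\ge F_P(R^\star)-2\varepsilon\ge\min F_P+r/5$.

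*Step 7: exact second-order points.* Put $\omega=2+8\eta n\ge\|\Omega(x)\|_2$. The weight decay of $R_1$ is at least the nuclear norm of $T$, and hence at least $\langle\Omega(x),T\rangle/\omega$. All upstream terms are nonnegative, so
$$\min F_P\ge\min_v\Big\{\frac12(v-n)^2+\frac v\omega\Big\}\ge\frac r2+\frac38-2\eta n^2.\tag{A.7}$$

For $r\ge3$ we have $\tau(r)>d$. Corollary 4.5, proved independently below, gives $S_1\succeq0$ at all second-order points for almost every $P$. The left side of (3.1) is then nonpositive. Hence the last-block cost is at most (A.6), which is at most $\frac r2+\frac38+C\eta r$. In particular, $\|T\|$ and the first residual are at most $Cr$.

It remains to bound the cost of each upstream block. A zero factor costs at most $C/b$. For a nonzero factor, stationarity makes its $2\times2$ matrix $S_t$ singular. This forces
$$|p_\times+\partial_{x_j}\mathcal L|=\mu_j\mu_j',\qquad\mu_jA_j=\pm\mu_j'A_j'.$$
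Thus $|\partial_{x_j}\mathcal L|\le2$, and the perturbed weight decay is at most $2|x_j|$. If $\xi_j\notin[1,b]$, then (A.2) gives
$$\partial_{x_j}\mathcal L=(\xi_j-s(\xi_j)-1)(1-s'(\xi_j))+O(r^2b^{-7}),$$
so $|\xi_j-s(\xi_j)-1|\le3$. In all cases $|\xi_j|\le2b$, and the block costs at most $C/b$. Summing over $j$ and comparing with (A.7) finishes the proof. ∎

### A.3 Proofs for Section 4.3

We use the following maximum-volume fact. Let $Q\in\mathbb R^{N\times k}$ have orthonormal columns, and choose $k$ rows $I$ that maximize $|\det Q_I|$. By Cramer's rule, the entries of $QQ_I^{-1}$ lie in $[-1,1]$. Hence $\|Q_I^{-1}\|_2\le N$.

The first lemma is a small-ball estimate of the kind used by Cifuentes and Moitra (2022). Our proof uses the principal-minor selection of Mehrmann and Poloni (2012).

**Lemma A.1 (Small eigenvalues).** Let $S$ be a symmetric $N\times N$ matrix whose entries on and above the diagonal are independent, with densities at most $M$. The probability that $S$ has at least $\nu$ eigenvalues in $[-\gamma,\gamma]$ is at most $(12MN^2\gamma)^{\tau(\nu)}$.

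**Proof.** We may assume that $\nu\ge1$ and $12MN^2\gamma\le1$. Put $\tilde S=S/(2N\gamma)$. Choose $J\subseteq[N]$ to maximize $|\det\tilde S_{JJ}|$, with the empty determinant equal to one, and let $I=J^c$.

Every principal minor of $\tilde S_{JJ}^{-1}$, and of the Schur complement of $\tilde S_{JJ}$, is a principal minor of $\tilde S$ divided by $\det\tilde S_{JJ}$. These minors have modulus at most one. The minors of orders one and two then show that both matrices have entries of modulus at most $\sqrt2$.

It follows that $\|S_{JJ}^{-1}\|_2<1/\gamma$, so $S$ has at least $|J|$ singular values above $\gamma$. On the event in question, $|I|\ge\nu$. For fixed $I$, condition on the entries outside $I\times I$. The Schur complement of $S_{JJ}$ is then a translate of $S_{II}$. Its entries are all bounded by $2\sqrt2N\gamma$ with probability at most $(6MN\gamma)^{\tau(|I|)}$. Finally,
$$\sum_{i\ge\nu}N^i(6MN\gamma)^{\tau(i)}\le2(6MN^2\gamma)^{\tau(\nu)}\le(12MN^2\gamma)^{\tau(\nu)}.\qquad∎$$

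The second lemma bounds the probability of a near-critical value without paying an exponential factor in the ambient dimension.

**Lemma A.2 (Near-critical values).** Let $\mathcal X\subset\mathbb R^n$ be compact, let $\Lambda\ge\max\{n,2\}$, let $m,\chi\ge1$ be integers, and let $h>0$. Let $\Psi$ be an $\mathbb R^n$-valued $C^2$ map on the $1/\Lambda$-neighborhood of $\mathcal X$, bounded by $\Lambda$ together with its first two derivatives. Assume the following.

1. At each $x\in\mathcal X$, the matrix $D\Psi(x)$ has at most $m$ singular values below $1/\Lambda$, and at least $\chi$ singular values that are at most $\Lambda h$.
2. For every $y$ and $0<\delta\le1$, the set $\{x\in\mathcal X:\|\Psi(x)-y\|\le\delta\}$ is covered by $(\Lambda/\delta)^m$ balls of radius $\Lambda\delta$.

If $Y$ has independent coordinates with densities at most $\Lambda$, then
$$\Pr\big[\operatorname{dist}(Y,\Psi(\mathcal X))\le\Lambda h^2\big]\le\Lambda^{C(m+\chi)}h^\chi.$$

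**Proof.** We may assume that $h\le\Lambda^{-C}$. Put $m'=\min\{m,n\}$. For $x\in\mathcal X$, apply the maximum-volume fact to the top $n-m'$ left singular vectors of $D\Psi(x)$. It gives a set $J$ of $n-m'$ rows such that $D\Psi(x)_J$ has all singular values at least $\Lambda^{-2}$. Let $\mathcal X_J$ be the set of points of $\mathcal X$ with this property, and put $I=J^c$. There are at most $\Lambda^m$ choices of $J$. Fix one, condition on $Y_J$, and consider
$$\mathcal Y=\{x\in\mathcal X_J:\|\Psi(x)_J-Y_J\|\le\Lambda h^2\}.$$

Take a net for the $m'$ remaining coordinates of $\Psi$, and use assumption 2 with $\delta=\Lambda^{-4}/4$. This splits $\mathcal Y$ into at most $\Lambda^{Cm}$ pieces of diameter at most $\Lambda^{-3}/2$. In one piece, fix $x_0$ and let $\Pi$ project onto the $m'$-dimensional kernel of $D\Psi(x_0)_J$. For $x,x'$ in that piece,
$$\Lambda^{-2}\|(\mathrm{Id}-\Pi)(x-x')\|\le\|D\Psi(x_0)_J(x-x')\|\le2\Lambda h^2+\tfrac12\Lambda^{-2}\|x-x'\|.$$
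Hence $\|x-x'\|\le2\|\Pi(x-x')\|+4\Lambda^3h^2$. The piece therefore splits into at most $(3/h)^{m'}$ cells of diameter at most $5h$.

Fix $x_1$ in a cell. Let $\mathcal N$ be a $\chi$-dimensional space on which $\|D\Psi(x_1)^\top w\|\le\Lambda h\|w\|$. For a unit vector $w\in\mathcal N$,
$$\Lambda^{-2}\|w_J\|\le\Lambda h+\Lambda\|w_I\|,$$
so $\|w_I\|\ge\Lambda^{-C}$. In particular, $\mathcal N_I=\{w_I:w\in\mathcal N\}$ has dimension $\chi$.

Suppose that $Y$ is within $\Lambda h^2$ of the image of this cell, and put $v=Y-\Psi(x_1)$. Taylor's formula gives $\|v\|\le\Lambda^Ch$ and $|w^\top v|\le\Lambda^Ch^2$. Also $\|v_J\|\le\Lambda h^2$. Hence the projection of $v_I$ onto $\mathcal N_I$ has norm at most $\Lambda^Ch^2$. This confines $Y_I$ to a set of probability at most $\Lambda^{Cm}h^{m'+\chi}$. Summing over cells, pieces and choices of $J$ proves the lemma. ∎

**Proof of Theorem 4.4.** Write $a\lesssim a'$ for $a\le M^Ca'$. Put $p=2(d+\beta)$, take $\varepsilon$ equal to its upper bound, and let $h=\varepsilon^{1/7}$. The factorization $\nabla\mathcal L=\Gamma\circ\theta$ gives two facts on $\|Z\|\le\rho$:

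- the Hessian $\nabla^2f(Z)$ has rank at most $p$;
- for $0<\delta\le1$, the values of $\nabla f$ are covered by $(M^C/\delta)^p$ balls of radius $\delta$.

*Step 1: few eigenvalues are small.* Call a tuple of symmetric matrices *$\gamma$-good* if the numbers $\nu_t$ of their eigenvalues in $(-\gamma,\gamma)$ satisfy $\sum_t\tau(\nu_t)\le2p$.

Fix a tuple $G$, and let $\nu_t$ count the eigenvalues of $G_t+P_t$ in $(-2\gamma,2\gamma)$. With $a=24M^3\gamma\le1/2$, Lemma A.1 gives
$$\mathbb E\,(2a)^{-\tau(\nu_t)}\le\sum_{i\ge0}2^{-\tau(i)}\le2.$$
By independence and Markov's inequality, $G+P$ fails to be $2\gamma$-good with probability at most $2^L(2a)^{2p}$. Since $L\le p$, a union bound over a $\gamma$-net of the values of $\nabla f$ gives failure probability at most $(M^C\gamma)^p$.

Fix $\gamma=M^{-C}$ so that this is at most $1/(2M)$. Outside the failure event, Weyl's inequality shows that $\nabla f(Z)+P$ is $\gamma$-good for all $\|Z\|\le\rho$.

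*Step 2: charts.* A chart is a choice of sets $I_t\subseteq[N_t]$, with sizes $k_t$ satisfying $\sum_t\tau(k_t)\le2p$. There are at most $M^{Cp}$ charts. We suppress $t$, put $J=I^c$, and list the rows in $I$ first. For $x=(A,W)$, with $A$ symmetric, set
$$E=\begin{bmatrix}\mathrm{Id}\\W\end{bmatrix},\qquad Z(x)=EAE^\top.$$
For symmetric $G$, define
$$\Pi_W(G)=\big((GE)_J,\ (GE)_I-(GE)_J^\top W\big)=\big(G_{JI}+G_{JJ}W,\ G_{II}-W^\top G_{JJ}W\big).$$
This vanishes exactly when $GE=0$. Split the perturbation into $P'=(P_{JI},P_{II})$ and $P''=P_{JJ}$, and put
$$\Psi(x)=P'-\Pi_W\big(\nabla f(Z(x))+P\big).$$
The map $\Psi$ depends on $P''$ but not on $P'$. Its domain and target have the same dimension.

Let $S(x)$ be $\nabla f(Z(x))+P$ with $P'$ replaced by $\Psi(x)$. Then $S(x)E=0$. With $H=S(x)_{JJ}$ and $\dot G=\nabla^2f(Z(x))[DZ(x)[\dot x]]$, we have
$$S(x)=\begin{bmatrix}W^\top HW&-W^\top H\\-HW&H\end{bmatrix},\qquad D\Psi(x)[\dot x]=-\Pi_W(\dot G)-\big(H\dot W,\,-\dot W^\top HW-W^\top H\dot W\big).\tag{A.8}$$

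Take $\Lambda=M^C$ sufficiently large. Let $\mathcal X$ be the compact set of all $x$ such that:

- the entries of $W$ lie in $[-1,1]$, and $\|Z(x)\|\le\rho$;
- the tuple $S(x)$ is $\gamma/2$-good;
- the matrix $D\Psi(x)$ has at least $\chi$ singular values that are at most $\Lambda h$.

This set also depends on $P$ only through $P''$.

*Step 3: a high-rank point gives a near-critical value.* Work outside the failure event, and let $R$ be $\varepsilon$-stationary with $\sigma_k(R_1)>1/M$. Let $Q_t\Sigma_tO_t^\top$ be the part of the singular value decomposition of $R_t$ above $h$, and let $k_t$ be its rank. Then $k_1\ge k$ and $\|SQ\|\le\varepsilon/h=h^6$. The truncation $Z^0=Q\Sigma^2Q^\top$ satisfies $\|Z^0\|\le\rho$ and $\|Z-Z^0\|\lesssim h^2$.

Choose maximum-volume rows $I_t$ of $Q_t$, and put $E=QQ_I^{-1}$. Then $Z^0=Z(x)$ for a point $x$ whose $W$ has entries in $[-1,1]$. Moreover,
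$$\|P'-\Psi(x)\|\lesssim\|(\nabla f(Z^0)+P)E\|\lesssim h^2.$$
By Weyl's inequality, $S(x)$ is $\gamma/2$-good. Since $S(x)E=0$, we have $\sum_t\tau(k_t)\le2p$, so these row sets form a chart.

It remains to find the small singular values of $D\Psi(x)$. Consider tuples $\Xi$ supported on the last block, with
$$\Xi_1=E_1\Delta E_1^\top,\qquad\Delta=\Delta^\top,\qquad\Phi_1(\bar\Xi_1,u_{>1})=0.$$
The admissible $\Delta$ form a space of dimension at least $\tau(k_1)-d\ge\chi$. Take $\|\Delta\|=1$. Moving $Z$ along $\Xi$ changes no output, so $\nabla^2f(Z)[\Xi,\Xi]=0$.

Put $R^\dagger=Q\Sigma^{-1}O^\top$, so that $R^\dagger R^\top=QQ^\top$. The direction $\dot R=\frac12\Xi R^\dagger$ satisfies
$$\dot Z=\Xi,\qquad\|\dot R\|\lesssim h^{-1},\qquad\|S\dot R\|\lesssim h^5.$$
Let $\mathcal H=\nabla^2F_P(R)+\varepsilon\,\mathrm{Id}\succeq0$. By (A.1), $\mathcal H[\dot R,\dot R]\lesssim h^4$.

For any tuple $B$ of square matrices with $\|B\|\le1$, the direction $\dot R'=BR^\dagger$ has $\mathcal H[\dot R',\dot R']\lesssim h^{-2}$. The Cauchy–Schwarz inequality gives $|\mathcal H[\dot R,\dot R']|\lesssim h$. On the other hand, (A.1) gives
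$$\mathcal H[\dot R,\dot R']=\big\langle\nabla^2f(Z)[\Xi]\,QQ^\top,B\big\rangle+O(M^Ch^4).$$
Therefore $\|\nabla^2f(Z)[\Xi]\,Q\|\lesssim h$. The third-derivative bound allows us to replace $Z$ by $Z^0$.

By (A.8), $\|D\Psi(x)[\dot x]\|\lesssim h$ for the direction $\dot x$ that changes only $A_1$, by $\Delta$. Thus $x\in\mathcal X$, and $\operatorname{dist}(P',\Psi(\mathcal X))\le\Lambda h^2$.

*Step 4: such values are unlikely.* We verify the hypotheses of Lemma A.2 with $m=7p$. The derivative bounds follow from Assumption 1. For $x\in\mathcal X$, let $\mathcal K_t(x)$ be the span of the eigenvectors of $S_t(x)$ with eigenvalues in $(-\gamma/2,\gamma/2)$. Its dimension $\nu_t$ is at least $k_t$. Hence $\sum_tk_t\nu_t\le\sum_t\nu_t^2\le4p$.

For assumption 1 of the lemma, impose three sets of linear conditions on $\dot x$. Require that $\dot A=0$, that $\dot G=0$, and that the columns of $\dot E_t=\begin{bmatrix}0\\\dot W_t\end{bmatrix}$ be orthogonal to $\mathcal K_t(x)$. Their total codimension is at most $2p+p+4p$. On the remaining subspace, (A.8) gives
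$$\tfrac\gamma2\|\dot W\|\le\|S(x)\dot E\|\lesssim\|H\dot W\|\le\|D\Psi(x)[\dot x]\|.$$
Thus at most $7p$ singular values are below $1/\Lambda$.

For assumption 2, split $\{x\in\mathcal X:\|\Psi(x)-y\|\le\delta\}$ into $(M^C/\delta)^p$ classes on which $\nabla f(Z(x))$ varies by at most $2\delta$. Fix $x_0$ in a class. Every $x$ in that class satisfies $\|S(x)-S(x_0)\|\lesssim\delta$, and hence $\|S(x_0)E(x)\|\lesssim\delta$. The columns of $E_t(x)$ are therefore within $M^C\delta$ of $\mathcal K_t(x_0)$.

Consequently, the tuples $(A,E)$ in the class lie within $M^C\delta$ of a linear space of dimension at most $2p+4p$. They have norm at most $M^C$. Hence $(M^C/\delta)^{6p}$ balls of radius $M^C\delta$ cover the class, as required.

Apply Lemma A.2 conditionally on $P''$, and sum over the charts. The total failure probability is at most
$$\frac1{2M}+M^{C(p+\chi)}h^\chi.$$
This is at most $1/M$ by the choice of $\varepsilon$. ∎

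The remaining arguments use the standard rank-one test directions for factorized problems (see Boumal et al., 2020). Let $w$ be a unit vector, and let $v$ be a unit vector with $\|R_1v\|=\sigma_r(R_1)$. Taking $\dot R_1=wv^\top$ in (A.1) shows that an $\varepsilon$-stationary point satisfies
$$\lambda_{\min}(S_1)\ge-\varepsilon-4M\sigma_r(R_1)^2.\tag{A.9}$$

**Proof of Corollary 4.5.** Let $k$ be the least integer with $\tau(k)>d$. We may assume that $k\le r$. Draw $P$ uniformly from a cube inside the product of the positive semidefinite cones, and fix $\rho,\delta>0$. Assumptions 1 and 2 hold for all large $M$. By Theorem 4.4, a $0$-stationary point with $\sigma_k(R_1)\ge\delta$ exists with probability zero.

A countable union over cubes, $\rho$ and $\delta$ proves the rank bound. The second claim follows from (A.9). ∎

**Proof of Proposition 4.6.** Let $\varepsilon=M^{-C}$, and suppose that an $\varepsilon$-stationary point has $\lambda_{\min}(S_1)<-1/M$. Put $G=\nabla_{T_1}\mathcal L$ and $A=\lambda I+P_1$. Then $\|G\|\ge1/M$.

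Let the unit vector $w$ minimize $w^\top S_1w/w^\top Aw$, with minimum $\mu$. Then
$$S_1w=\mu Aw,\qquad\mu\le-\frac1{2M^2},\qquad w^\top S_1w\le-\frac1{2M^3}.$$
For a unit vector $v\in\mathbb R^r$, let $\dot T$ be the change in $T_1$ induced by $\dot R_1=wv^\top$. Since $\mathcal B(G)w=(1-1/\mu)S_1w$,
$$|\langle G,\dot T\rangle|=|w^\top\mathcal B(G)R_1v|\le(1+2M^2)\varepsilon.$$

Fix the upstream outputs in $\Phi_1$. The nonzero matrix $G$ is orthogonal to $\ker\Phi_1$, so $\Phi_1(G)\ne0$. Because $r>d-1$, we can choose $v$ such that $\Phi_1(\dot T)$ is a multiple of $\Phi_1(G)$. Then $\dot T\in zG+\ker\Phi_1$ for a scalar $z$, and $\|zG\|\le3M^3\varepsilon$.

The loss is invariant along $\ker\Phi_1$. By (A.1), the curvature in the unit direction $\dot R$ is at most $-1/(2M^3)+9M^7\varepsilon^2<-\varepsilon$. This contradicts $\varepsilon$-stationarity. ∎

### A.4 Proofs for Section 4.4

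**Proof of Theorem 4.7.** Proposition 4.6 covers $r\ge d$. If $r\ge2\sqrt d$, then $\tau(r)-d\ge r^2/4$. Apply Theorem 4.4 with $k=r$ and with $M^3$ in place of $M$, and then use (A.9). This gives $\kappa\le C(1+\beta/r^2)$.

Now let $r<d$ and $q=\lfloor\beta/(r+1)^2\rfloor$. If $q\ge1$, apply Theorem 4.3 with $\eta=1/20$ and the distribution described after Assumption 2. For arbitrarily large $M=b^C$, an uncertified $b^{C-q}$-stationary point exists with probability one. Hence $\kappa\ge q/C-1$. Since $\kappa\ge1$,
$$\kappa\ge c(1+\beta/r^2)\qquad\text{for all }r<d.\tag{A.10}$$

Suppose that $\tau(r+1)\le d$. Take a single $(r+1)\times(r+1)$ block with $\lambda=1$, the same perturbation law, and
$$\mathcal L(T)=\tfrac12\big\|\tfrac12(T+T^\top)-2I\big\|^2.$$
At any rank-$r$ factor, choose a unit vector $w$ orthogonal to the columns of $U+V$. Then $w^\top Tw\le0$, so $w^\top\nabla\mathcal L\,w\le-2$. Testing $S_1$ on $(w,w)/\sqrt2$ gives $\lambda_{\min}(S_1)\le-0.95$, so no point is certified. A global minimizer of $F_P$ is $0$-stationary with $\rho=4(r+1)$. Therefore $\kappa=\infty$.

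For the rank threshold, the upper bounds give $\kappa\le C$ whenever $r\ge\min\{d,2\sqrt{d+\beta}\}$. Conversely, let $r\le c_K\min\{d,\sqrt{d+\beta}\}$, with $c_K$ sufficiently small. If $\beta\le d$, then $\tau(r+1)\le3r^2\le d$, so $\kappa=\infty$. If $\beta>d$, then (A.10) gives $\kappa>K$. Finally, when $\beta\ge CKd^2$, (A.10) excludes every $r<d$, while Proposition 4.6 shows that $r=d$ suffices. ∎
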